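# Finslerian Hadamard Manifolds Approximate Every Strictly Convex Ball with Minimizing Geodesics, and the Cost of a Proximal Step

Claude

*Autonomous unpublished manuscript*

**Abstract** Non-positive flag curvature is a usual hypothesis for optimization on Finslerian manifolds. In this paper, we ask what it says about distances. Consider a smooth Finslerian metric on a closed ball of dimension $n\ge2$ with strictly convex boundary. We prove that this ball is a uniform limit of convex subsets of Finslerian Hadamard manifolds if and only if all its geodesics are shortest paths. The approximating manifolds, which need not be reversible, can be given flag curvature below any prescribed constant. The result covers small balls of arbitrary Finslerian manifolds and all spherical caps smaller than a hemisphere. As an application, we show that a proximal step for a convex problem on a Finslerian Hadamard manifold can be multivalued, and can have $2^{n-1}$ local minimizers.

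**Keywords** Proximal algorithms · Finslerian manifolds · Flag curvature · Conjugate points · Convex integration

## 1 Introduction

### 1.1 The Cost of a Proximal Step

In [1], Cruz Neto et al. modeled an agent who reduces an unmet need $f$ while paying a non-symmetric cost of change $d$. The agent follows the iteration

$$x_{k+1}\in\arg\min_{z\in M}\Big\{f(z)+\frac1{2\lambda_k}d^2(x_k,z)\Big\},\qquad \lambda_k>0. \tag{1}$$

Here $d$ is the distance of a Finslerian Hadamard manifold $M$. For $C^1$ functions with the Kurdyka-Lojasiewicz property, they proved that a sequence with an accumulation point has finite length. They interpreted this length as the effort needed to reach a decision.

The model presumes that each subproblem in (1) is tractable. For convex $f$ on a Riemannian Hadamard manifold, curvature supports this presumption, because the subproblem is strongly convex. This is the basis of the analysis of Ferreira and Oliveira [2], which Bačák [3] extended to CAT(0) spaces. For a Finslerian location problem, Kristály et al. [4] obtained convexity by also assuming that the metric is of Berwald type. This leaves a basic question: which properties of the costs of change follow from the sign of the flag curvature alone?

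### 1.2 Flag Curvature and Distance

The question goes back to Busemann [5]. In [6], Kristály et al. proved that Berwald metrics of non-positive flag curvature satisfy Busemann's convexity inequality locally. In [7], Ivanov and Lytchak showed that no other smooth Finslerian metric does. In [8], Egloff developed the geometry of Finslerian Hadamard manifolds under an additional uniformity assumption. Hilbert geometries show that some such assumption matters. They have flag curvature $-1$ when smooth and strongly convex, yet the Hilbert geometry of a simplex is a normed space (see de la Harpe [9]).

These results leave open whether a weaker metric inequality distinguishes non-positive flag curvature from, say, the curvature of a round hemisphere. We show that no inequality which is stable under uniform limits does so. A Finslerian ball with strictly convex boundary is a uniform limit of convex subsets of Hadamard manifolds exactly when its geodesics are shortest paths (see Theorem 4.1). The curvatures can be made to tend to $-\infty$ while the geodesic equations converge, so strongly convex functions stay convex. The approximating metrics need not be reversible, and we obtain no uniform bounds for their fundamental tensors.

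For Riemannian approximations the statement is false, since the CAT(0) inequality passes to limits. The nearest Riemannian analogue is Lohkamp's density theorem for negative Ricci curvature [10].

Our proof borrows three ideas. The first is the description of a metric by an enveloping function, due to Burago and Ivanov (see [11]). In [12], Chen used it to embed small pieces of Finslerian surfaces in tori without conjugate points. Those papers use perturbations that are small with several derivatives, whereas ours change the fundamental tensor by a large amount. The second idea is to add oscillations along a rank-one decomposition, as in Nash [13] and Gromov [14]. The third is to attach a thin collar leading to very negative curvature, as Chen et al. [15] did for Riemannian metrics.

The remaining sections are arranged as follows. In Sect. 2, we fix notation and express the flag curvature through an enveloping function. In Sect. 3, we extend a ball to a complete manifold with a hyperbolic end. In Sect. 4, we make the curvature negative and prove the main theorem. In Sect. 5, we apply it to the proximal point method. Sect. 6 contains our conclusions.

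## 2 Elements of Finslerian Geometry

We follow Bao et al. [16] and Shen [17]. Throughout, $n\ge 2$. A Finslerian metric $F$ is smooth off the zero section, and its fundamental tensor $g_v=\frac12(F^2)_{vv}$ is positive definite. We write $F^*$ for the dual norm, $K$ for the flag curvature, and $|\cdot|$ for the Euclidean norm. In coordinates, geodesics of constant speed solve an equation $\ddot x=G_F(x,\dot x)$. We call $G_F$ the *spray* of $F$.

**Definition 2.1** A Finslerian manifold is a *Hadamard manifold* iff it is forward complete and simply connected, and $K\le0$.

In such a manifold, there is exactly one geodesic from one point to another, and it is a shortest path [16, Sect. 9.4]. A subset is *convex* iff it contains the geodesics between its points.

Let $B\subset\mathbb R^n$ be a closed ball centered at $0$, with a Finslerian metric. Its boundary is *strictly convex* iff $(|\gamma|^2)''>0$ whenever a geodesic $\gamma$ is tangent to $\partial B$. The metric is *simple* iff, in addition, the geodesic segments in $B$ have bounded length and contain no conjugate points.

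**Lemma 2.1** *Let $s$ be a smooth function with $F^*(ds)=1$, and let $V$ be its gradient. The integral curves of $V$ are geodesics. The curvature of a flag with pole $V$ equals the sectional curvature of its plane for the Riemannian metric $g_V$.*

*Proof* See [17, Sect. 6.2] or [7, Sect. 2]. □

### 2.1 Enveloping Functions

Let $S\subset\mathbb R^n$ be the unit sphere. For objects depending on $(x,\xi)\in\mathbb R^n\times S$, the symbol $\nabla$ denotes the covariant derivative in $\xi$ with $x$ fixed.

**Definition 2.2** Let $X\subset\mathbb R^n$ be open. A smooth function $u:X\times S\to\mathbb R$ is an *enveloping function* of $F$ iff, for each $x$, the map $\xi\mapsto d_xu(x,\xi)$ is a diffeomorphism onto $\{F^*=1\}\subset T_x^*X$.

In this case,

$$F(x,v)=\max_{\xi\in S}d_xu(x,\xi)(v). \tag{2}$$

**Definition 2.3** Let $t(x,\xi)\in\mathbb R$ and $\eta(x,\xi)\in T^*_\xi S$ be smooth on an open subset of $\mathbb R^n\times S$. Suppose that $x\mapsto(t,\eta)$ is a local diffeomorphism for each $\xi$. Let $D$ be the vector field in the variable $x$ determined by $Dt=1$ and $D\eta=0$. Let $W$ be the symmetric part of $-\nabla\eta$. The pair $(t,\eta)$ is *admissible* iff $P:=DW$ is positive definite. We then put

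$$\mathcal R:=D^2P-\tfrac32(DP)P^{-1}(DP).$$

Both $P$ and $\mathcal R$ are symmetric forms on $T_\xi S$.

**Lemma 2.2** *Let $u:X\times S\to\mathbb R$ be smooth.*

(i) *The function $u$ is an enveloping function of a Finslerian metric iff $(u,\nabla u)$ is admissible and each map $\xi\mapsto d_xu\in T_x^*X\setminus\{0\}$ has degree $\pm1$. In that case, $D$ is the gradient of $u(\cdot,\xi)$.*

(ii) *If $u$ is an enveloping function and the pair $(\tanh u,\nabla u)$ satisfies $\mathcal R\le P$, then $K\le-1/2$.*

*Proof* (i) Put $\eta=\nabla u$ and $p(\xi)=d_xu$. The map $x\mapsto(u,\eta)$ is a local diffeomorphism iff $p$ and its first derivatives in $\xi$ form a basis. This means that the radial projection of $p$ to a sphere is a covering. If the degree is $\pm1$, then $p$ parametrizes a radial graph, which is the unit sphere of a positively homogeneous function $F^*$.

Fix $\xi_0$ and take normal coordinates $\xi^a$ centered there. On $X$, use the local coordinates $(s,\eta_a)=(u,\eta_a)(\cdot,\xi_0)$, so that $D=\partial_s$. Then

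$$p(\xi)=ds+\xi^ad\eta_a-\tfrac12\xi^a\xi^b\,d_xW_{ab}+O(|\xi|^3).$$

In the dual coordinates $(p_0,p')$, this hypersurface is $p_0=1-\frac12P(p',p')+O(|p'|^3)$. Hence the Hessian of $\frac12F^{*2}$ at $ds$ is $\operatorname{diag}(1,P)$, and the gradient of $s$ is $\partial_s$. This proves both implications.

(ii) Write $P^u,\mathcal R^u$ for the forms of the pair $(u,\nabla u)$. By the preceding computation, $g_{\partial_s}=ds^2+G$ with $G=(P^u)^{-1}$. Denoting $\partial_s$ by a dot, the curvature form of this metric in the direction $\partial_s$ is

$$-\tfrac12\ddot G+\tfrac14\dot GG^{-1}\dot G=\tfrac12G\,\mathcal R^uG.$$

Let $t=\tanh s$. Then $P^u=\dot tP$ and $0<\dot t\le 1$. The chain rule gives

$$\mathcal R^u=\dot t^{\,3}\mathcal R+\Big(\dddot t-\frac{3\ddot t^{\,2}}{2\dot t}\Big)P=\dot t^{\,3}\mathcal R-2\dot tP\le-P^u .$$

So the curvature form is at most $-\frac12G$. Every unit vector is the gradient of some $u(\cdot,\xi_0)$, and Lemma 2.1 concludes the proof. □

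## 3 Hyperbolic Ends on Finslerian Manifolds

In this section, we place a simple ball inside a complete manifold. We do not control the curvature of this manifold. We only prevent conjugate points, including those at infinity.

**Definition 3.1** A Finslerian metric on the open unit ball $X$ is a *model metric* iff the following conditions hold.

(H1) Outside a smaller closed concentric ball $B_0$, it is the Klein metric of curvature $-1$.

(H2) Every geodesic leaves $B_0$ in both directions.

(H3) A non-zero normal Jacobi field that is bounded at the initial end of a geodesic has no zero, and is unbounded at the terminal end.

**Lemma 3.1** *Let $F$ be a simple metric on $B$. There are arbitrarily large $k$ for which $(B,kF)$ embeds smoothly in $X$, with $kF$ equal to the restriction of a model metric.*

*Proof* *Step 1: the metric.* Assume that $B$ is the unit ball, extend $F$ to a neighborhood of it, and put $r=|x|^2-1$. Let $\nu\in\,]0,1[$ be a small number, which will depend only on $F$.

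Choose a smooth concave function $\hat c:\,]-\infty,s_*[\,\to\,]0,1]$ with these properties: it equals $1$ for $s\le0$, it equals $\sqrt{2-s}$ on an interval $[7/4,2-b]$, and it is a multiple of $s_*-s$ near $s_*$. Let $\hat\theta$ increase from $0$ to $1$ inside $[7/4,2-b]$. If $b$ is small, then $\log\hat c$ has a long range on this interval, and we take $\hat\theta$ to be a slowly varying function of $\log\hat c$.

For small $\delta>0$, put $c(r)=\hat c(r/\delta)$, $\theta(r)=\hat\theta(r/\delta)$ and $m=-c'/c\ge0$. With $b$ small enough, independently of $\delta$, we have

$$|\theta'|\le\nu m,\qquad|\theta''|\le\nu m^2,\qquad -c''/c=m^2\ \text{ on }\operatorname{supp}\theta'. \tag{3}$$

On the ball $\{r<\delta s_*\}$, define

$$\Phi(x,v)=(1-\theta)F(x,v)+\theta|v|,\qquad L=\Phi/c.$$

We call $\{r\ge0\}$ the collar. Its *outer part* is the shell where $\theta=1$ and $c$ is affine, and the remainder is its *middle part*. On the outer part, $L$ is a Poincaré metric of curvature $-k^2$, and $k\to\infty$ as $\delta\to0$. Thus $kL$ satisfies (H1) after a radial change of coordinates. On the middle part, $c$ has a positive lower bound independent of $\delta$.

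Below, the constants $a,a'>0$ and those in $O(\cdot)$ depend only on $F$. The constants $C$ may also depend on $\hat c$ and $\hat\theta$, but not on $\delta$.

*Step 2: geodesics.* Parametrize an $L$-geodesic $\gamma$ so that $\Phi(\gamma,\dot\gamma)=1$, and put $p=\Phi_v(\gamma,\dot\gamma)$. The Euler–Lagrange equation is

$$\dot p=\Phi_x+m\,dr-m\dot r\,p. \tag{4}$$

Since $\dot\gamma=\Phi^*_p$ and $\Phi^*_{pp}\,p=0$, it follows that

$$\ddot r=m\,\Phi^*_{pp}(dr,dr)+O(\nu m)+E,$$

where $E=O(1)$ is the value of $\ddot r$ for the geodesic of $\Phi$ with $\theta$ frozen.

If $\dot r=0$, then $dr$ is not proportional to $p$, so $\Phi^*_{pp}(dr,dr)>0$. Where $\theta=0$ and $|\dot r|$ is small, $E$ has a positive lower bound, by strict convexity. Where $\theta\neq0$, we have $m\ge1/\delta$. Hence, for small $\nu$ and $\delta$,

$$\ddot r\ge a(1+m)\qquad\text{whenever } r\ge0\text{ and }|\dot r|\le a.$$

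So, on a component $J$ of the part of $\gamma$ in the collar, $\dot r$ passes through $[-a,a]$ at most once. During this passage, $\int(1+m)\le2$. The passage lasts at most $C\sqrt\delta$, because $\ddot r\ge a$ and $0\le r<\delta s_*$. On the remaining intervals, of which there are at most two, we have $|\dot r|\ge a$ and $m\le a^{-1}|(\log c)^{\boldsymbol\cdot}|$. In the outer part, $\gamma$ runs along circular arcs and $p=\dot\gamma$. Therefore,

$$|J|\le C\sqrt\delta,\qquad\int_{J\cap\,\mathrm{middle}}(1+m)\le C,\qquad\int_J|\dot p|\le C. \tag{5}$$

In particular, $\gamma$ meets $B$ in at most one segment, and it tends to the ideal boundary in both directions. This gives (H2).

*Step 3: the index form.* Let $Y$ be a compactly supported, piecewise smooth field along $\gamma$ with $p(Y)=0$. Put $y=dr(Y)$. By (4), the first variation of $\Phi$ under $\gamma+\epsilon Y$ is $\Phi_x(Y)-\dot p(Y)=-my$. So the second variation of the $L$-length is

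$$I(Y)=\int\frac1c\Big[\Phi_2-\frac{c''}{c}\,y^2+2m|Y|^2\Big],$$

where $\Phi_2=\Phi_{vv}(\dot Y,\dot Y)+2\Phi_{xv}(Y,\dot Y)+\Phi_{xx}(Y,Y)$. Write

$$\dot Y=N-\dot p(Y)\dot\gamma,\qquad p(N)=0. \tag{6}$$

Then $\Phi_{vv}(\dot Y,\dot Y)\ge2a'|N|^2$ and $\dot p(Y)=O(|Y|+m|y|)$. Moreover,

$$\Phi_{xv}(Y,\dot Y)=O\big((|Y|+|\theta'y|)(|N|+|Y|+m|y|)\big),$$

$$\Phi_{xx}(Y,Y)=O\big((1+m)|Y|^2+|\theta''|y^2\big).$$

Young's inequality yields

$$\Phi_2\ge a'|N|^2-O(1+m)|Y|^2-O(m|\theta'|+|\theta''|)y^2.$$

By (3), the term $-(c''/c)y^2$ absorbs the last term when $\nu$ is small. In the outer part, the negative terms are absent because $\Phi=|v|$. By (5), the contribution of $J$ to $I(Y)$ is therefore at least

$$a'\int_J|N|^2-C\sup_J|Y|^2.$$

The field $Y$ vanishes near an end of $J$. Thus (5), (6) and Gronwall's inequality give

$$\sup_J|Y|^2\le C\Big(\int_J|N|\Big)^2\le C\sqrt\delta\int_J|N|^2.$$

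Now consider the segment of $\gamma$ in $B$. By compactness, every such segment can be prolonged at both ends by a fixed length, as an $F$-geodesic, without acquiring conjugate points. Extend $Y$ affinely to zero on the two added pieces. The second variation of the $F$-length is then non-negative. So the segment in $B$ contributes at least $-C\sup_{r\ge0}|Y|^2$.

Adding these estimates, we obtain, for small $\delta$,

$$I(Y)\ge\sup_{r\ge0}|Y|^2. \tag{7}$$

*Step 4: Jacobi fields.* Suppose that a Jacobi field violates (H3). At each end where it is bounded, it decays exponentially in hyperbolic arc length, as does its derivative. If it has a zero, replace it by $0$ beyond that zero. Cutting it off farther and farther along the ends gives fields $Y_i$ with $I(Y_i)\to0$. By (7), the Jacobi field vanishes on an initial ray, which is a contradiction. □

Next, we construct an enveloping function whose data extend across the ideal boundary.

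**Lemma 3.2** *Every model metric has an enveloping function $u$ such that $t=\tanh u$ and $\eta=\nabla u$ have the following properties.*

(i) *The map $(x,\xi)\mapsto(\xi,\eta,t)$ is a diffeomorphism from $X\times S$ onto $T^*S\times\,]-1,1[$.*

(ii) *For each $R$, its inverse extends, preserving $\xi$, to a diffeomorphism from a neighborhood of $\{|\eta|\le R,\ |t|\le1\}$ onto an open subset of $\mathbb R^n\times S$. The pair $(t,\eta)$ is admissible there.*

(iii) *We have $DP=0$ wherever $|\eta|$ is sufficiently large.*

*Proof* Geodesics are straight outside $B_0$. Prolong them beyond $X$ as straight lines. In Euclidean arc length, the resulting curves solve a smooth second-order equation, so conjugate points make sense along them.

A variation field is tangent to the curve at an ideal endpoint exactly when its normal Jacobi field is bounded at that end. Thus (H3) says that the initial ideal point has no conjugate point up to and including the terminal one. The curves that meet $B_0$ form a compact family, and the other curves are lines. So the same holds when the initial point is moved back to the sphere of radius $\varrho>1$, provided that $\varrho$ is close to $1$. We also require that $1/\varrho$ exceed the radius of $B_0$.

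Each oriented geodesic now issues from exactly one point $\varrho\xi$, which depends smoothly on it. The geodesics issuing from $\varrho\xi$ are the normals to the hyperbolic hyperplane $H_\xi=\{x\in X:\langle x,\xi\rangle=1/\varrho\}$.

By the choice of $\varrho$, the normal exponential map $H_\xi\times\mathbb R\to X$ is a local diffeomorphism. It is also proper. Indeed, normals with distant feet avoid any given compact set, and a compact family of normals leaves that set in bounded time, by (H2). Hence it is a diffeomorphism.

Let $u(x,\xi)$ be the second component of its inverse. By the first variation formula, $d_xu$ is the Legendre transform of the velocity of the normal through $x$. Each unit vector at $x$ determines $\xi$ smoothly. So $u$ is an enveloping function, and $\eta$ is constant along the normals.

On the initial straight part of a normal, we compute in the hyperboloid model, with Lorentz product $[\cdot,\cdot]$. Let $e(\xi)=-(1,\varrho\xi)/\sqrt{\varrho^2-1}$ be the unit normal of $H_\xi$. A point with foot $z_0\in H_\xi$ is $z=z_0\cosh u+e\sinh u$, and $\sinh u=[z,e]$. Differentiating this last identity twice in $\xi$, with $z$ fixed, gives

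$$\eta=[z_0,\nabla e],\qquad W=t\,\big(\eta\otimes\eta+[\nabla e,\nabla e]\big)-[z_0,\nabla^2e].$$

The first formula is a non-zero multiple of the projection of $z_0$ to $T_\xi S$. This is a diffeomorphism on $H_\xi$, which proves (i). The second formula proves (iii), because normals with large $|\eta|$ miss $B_0$.

Near either end of a normal, $u=u_0+\operatorname{artanh}q$. Here $q\in\,]-1,1[$ is the affine parameter of the chord containing that end, and $u_0$ is smooth in $(\xi,\eta)$. So $t$ is a fractional linear function of $q$, regular at $q=\pm1$, and the inverse map in (i) extends smoothly across $|t|=1$. It is a local diffeomorphism there, since there are no conjugate points. It is injective on $|t|\le1$, since a double point on $\partial X$ would produce double points in $X$. Hence it is an embedding near each compact part of $\{|t|\le1\}$.

Finally, differentiating $D\eta=0$ in a direction $y\in T_\xi S$ gives $P(y,\cdot)=d_x\eta(\nabla_yD)$ on $|t|\le1$. At an ideal endpoint, too, the direction of $D$ determines $\xi$ smoothly. So $\nabla_yD$ is not parallel to $D$ when $y\ne0$. Thus $P$ is non-degenerate at $|t|=1$, and it is positive there by continuity. □

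## 4 Approximation by Hadamard Manifolds

By Lemma 2.2, the curvature is negative if $P$ is logarithmically concave along geodesics, in a matrix sense. A small rapid oscillation of $u$ in the variable $\xi$ can change $P$ greatly, but it preserves local averages of $P$. We therefore write $P$ as an average of logarithmically concave terms. These consist of a background and of rank-one terms carried by thin layers in $S$.

A sum of such terms need not be logarithmically concave. We overcome this by placing the layers in general position, so that overlapping layers act in independent directions.

### 4.1 The Layers

We begin with three technical results. The first is the decomposition used in [13].

**Lemma 4.1** *Near any compact set of positive definite forms on $\mathbb R^n$, we can write $Q=\sum_{j=1}^Ja_j(Q)\,\ell_j^2$, with fixed linear functions $\ell_j$ and smooth functions $a_j>0$.*

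*Proof* Choose the $\ell_j$ so that the set lies in the interior of the cone generated by the $\ell_j^2$. Near each form there is an affine choice of positive coefficients. Combine these choices by a partition of unity. □

**Lemma 4.2** *For each $N\ge1$, there are smooth compactly supported functions $\chi\ge0$ and $\tau$ on $\mathbb R$, with $\chi>0$ on $\operatorname{supp}\tau$, such that*

$$Z(q):=1+\int\chi(\sigma)e^{q\tau(\sigma)}\,d\sigma$$

*satisfies $(\log Z)''\ge N$ on $[-1,1]$.*

*Proof* The integral $\int e^{-\sigma^2/(4N)}e^{q\sigma}d\sigma$ is a multiple of $e^{Nq^2}$. So a wide smooth truncation $\chi_1$ of this Gaussian satisfies $(\log\int\chi_1e^{q\sigma}d\sigma)''>N$ on $[-1,1]$. Take $\tau(\sigma)=\sigma$ on $\operatorname{supp}\chi_1$, and take $\chi_0\ge0$ positive on $\operatorname{supp}\tau$. Then $\chi=\chi_0+A\chi_1$ has the required property for large $A$. □

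**Lemma 4.3** *Let $\varepsilon>0$. There are $c_j\in\mathbb R$ and $w_0,C_\varepsilon>0$ such that the functions $\theta_j=\ell_j/\varepsilon+c_j$ on $S$ have the following property. If $\operatorname{dist}(\theta_j(\xi),\mathbb Z)\le w_0$ for all $j$ in a set $I$, then each system $d\ell_j(z)=q_j$, $j\in I$, has a solution $z\in T_\xi S$ with $|z|\le C_\varepsilon|q|$.*

*Proof* By Sard's theorem, for almost all $(c_j)$ and for every $I$, all points of $\mathbb Z^I$ are regular values of $(\theta_j)_{j\in I}$. The compactness of $S$ then provides $w_0$ and $C_\varepsilon$. □

**Proposition 4.1** *Let $F$ be a model metric on $X$. For small $\varepsilon>0$, there are Finslerian metrics $F_\varepsilon$ on $X$ with $K\le-1/2$ such that, as $\varepsilon\to0$, $F_\varepsilon/F\to1$ uniformly on $TX\setminus\{0\}$ and $G_{F_\varepsilon}\to G_F$ locally uniformly.*

*Proof* *Step 1: fixed data.* Take $u,t,\eta$ from Lemma 3.2, and choose $R$ so that $DP=0$ for $|\eta|\ge R$. We work near the compact set

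$$\mathcal K=\{|\eta|\le R+3,\ |t|\le1\}\subset\mathbb R^n\times S.$$

Apply Lemma 4.1 to the forms $P\oplus1$ on $T_\xi S\oplus\mathbb R\xi$. This gives

$$P=\sum_ja_j\,d\ell_j^2,\qquad a_j>0,$$

with $Da_j=D^2a_j=0$ for $|\eta|\ge R$.

Let $\alpha,\beta_0$ be smooth functions of $|\eta|$ with values in $[0,1]$. Let $\alpha=1$ for $|\eta|\le R$ and $\alpha=0$ for $|\eta|\ge R+1$. Let $\beta_0=1$ for $|\eta|\le R+1$ and $\beta_0=0$ for $|\eta|\ge R+2$. Put $\beta=\beta_0^2$, and note that $D\alpha=D\beta=0$.

Apply Lemma 4.2 with $N\ge\max_{j,\mathcal K}D^2a_j/a_j$. Then, on $\mathcal K$,

$$D^2a_j\le\Lambda a_j,\qquad D^2P\le\Lambda P,\qquad\text{where }\Lambda:=\alpha^2(\log Z)''(\alpha t). \tag{8}$$

By integrating in $t$ with $(\xi,\eta)$ fixed, choose smooth functions $A_j(x,\xi,\sigma)$ such that

$$DA_j=a_j\,e^{\alpha t\tau(\sigma)}/Z(\alpha t).$$

*Step 2: the perturbation.* Let $\Gamma$ be the $1$-periodic function with $\Gamma(\theta)=\theta(1-\theta)/2$ on $[0,1]$. It is Lipschitz, and $\Gamma''=\sum_{l\in\mathbb Z}\delta_l-1$. Given $\varepsilon$, take $\theta_j$ from Lemma 4.3. For a width $w>0$, to be chosen last, define the smooth functions

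$$\psi=-\varepsilon^2\sum_j\int\Gamma(\theta_j-w\sigma)\,\chi(\sigma)A_j(x,\xi,\sigma)\,d\sigma,\qquad\phi=\beta\psi.$$

Extend $\phi$ by zero to large $|\eta|$. Put

$$u_\varepsilon=u+\phi,\qquad\eta_\varepsilon=\eta+\nabla\phi,\qquad t_\varepsilon=\frac{t+\tanh\phi}{1+t\tanh\phi}.$$

On $X\times S$, we have $t_\varepsilon=\tanh u_\varepsilon$.

We write $O(\varepsilon)$ for a quantity which, together with its $x$-derivatives up to any fixed order, is bounded on $\mathcal K$ by $C\varepsilon$. The constant must be independent of $\varepsilon$, $w$ and the $c_j$. Since $\Gamma$ and $\Gamma'$ are bounded and $\theta_j$ does not depend on $x$, both $\psi$ and $\nabla\psi$ are $O(\varepsilon)$. Hence $x\mapsto(t_\varepsilon,\eta_\varepsilon)$ is a local diffeomorphism for small $\varepsilon$, and its field is $D_\varepsilon=D+O(\varepsilon)$.

For the cutoff, we need the sharper estimate

$$D_\varepsilon\beta=\beta\,O(\varepsilon). \tag{9}$$

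To prove it, write $\eta_\varepsilon=\eta+\beta_0\omega$, where $\omega=\beta_0\nabla\psi+2\psi\nabla\beta_0=O(\varepsilon)$. Pairing the identity $D_\varepsilon\eta_\varepsilon=0$ with $\partial_\eta\beta_0$ gives

$$\big(1+\langle\partial_\eta\beta_0,\omega\rangle\big)D_\varepsilon\beta_0=-\beta_0\langle\partial_\eta\beta_0,D_\varepsilon\omega\rangle,$$

and (9) follows.

*Step 3: the new form $P_\varepsilon$.* Assume that $w|\sigma|<\min\{w_0,1/2\}$ on $\operatorname{supp}\chi$. Let $l_j$ be an integer nearest to $\theta_j$, and put

$$\sigma_j=(\theta_j-l_j)/w,\qquad\mu_j=\chi(\sigma_j)/w,\qquad\tau_j=\tau(\sigma_j).$$

These numbers depend only on $\xi$, so $D_\varepsilon$ annihilates them. In $\nabla^2\phi$, every term is $O(\varepsilon)$ unless both derivatives fall on $\Gamma$. Thus,

$$W_\varepsilon=W-\beta\sum_j\Big(\int\chi A_j\,d\sigma\Big)d\ell_j^2+O(\varepsilon)+\sum_j\mu_j\beta A_j(x,\xi,\sigma_j)\,d\ell_j^2.$$

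Applying $D_\varepsilon$ and using (9), we get

$$P_\varepsilon=P_0+\sum_j\mu_jb_j\,d\ell_j^2, \tag{10}$$

where

$$P_0=hP+O(\varepsilon),\qquad h=1-\beta+\frac{\beta}{Z(\alpha t)},\qquad b_j=\beta\Big(\frac{a_je^{\alpha t\tau_j}}{Z(\alpha t)}+O(\varepsilon)\Big).$$

The function $h$ has a positive minimum on $\mathcal K$. Hence, for small $\varepsilon$, the new pair is admissible and $|y|^2\le CP_\varepsilon(y,y)$.

*Step 4: the curvature.* Fix a point of $\mathcal K$ and $y\in T_\xi S$. For a field of symmetric forms $Q$ and for $z\in T_\xi S$, put

$$\mathcal L(Q,z)=D_\varepsilon^2Q(y,y)-2D_\varepsilon Q(y,z)+Q(z,z).$$

The minimum of $\mathcal L(P_\varepsilon,\cdot)$ is the value at $(y,y)$ of $D_\varepsilon^2P_\varepsilon-(D_\varepsilon P_\varepsilon)P_\varepsilon^{-1}(D_\varepsilon P_\varepsilon)$. Therefore,

$$\mathcal R_\varepsilon(y,y)\le\mathcal L(P_\varepsilon,z)\qquad\text{for every }z. \tag{11}$$

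Since $\mathcal L$ is linear in $Q$, it suffices to find one $z$ that suits every term of (10).

Put $y_j=d\ell_j(y)$ and $\zeta=-\alpha(\log Z)'(\alpha t)$. By Lemma 4.3, there is $z_1$ with

$$d\ell_j(z_1)=\alpha\tau_jy_j\ \text{ whenever }\mu_j>0,\qquad|z_1|^2\le C_\varepsilon\sum_{j:\ \alpha\tau_j\neq0}y_j^2.$$

Here and below, $C_\varepsilon$ is independent of $w$. If $\alpha\tau_j\ne0$, then $\beta=1$ and $\chi(\sigma_j)\ge\min_{\operatorname{supp}\tau}\chi>0$, so $\mu_jb_j\ge1/(Cw)$. By (10),

$$|z_1|^2\le C_\varepsilon\,w\,P_\varepsilon(y,y). \tag{12}$$

We take $z=\zeta y+z_1$.

Consider a layer with $\mu_j>0$. If $\beta=0$ at our point, then $b_j$, $D_\varepsilon b_j$ and $D_\varepsilon^2b_j$ all vanish, by (9). Otherwise, (9) gives

$$D_\varepsilon\log b_j=D\log a_j+\alpha\tau_j+\zeta+O(\varepsilon),\qquad D_\varepsilon^2\log b_j=D^2\log a_j-\Lambda+O(\varepsilon).$$

Using $d\ell_j(z)=(\zeta+\alpha\tau_j)y_j$ and (8), we find

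$$\begin{aligned}\mathcal L(b_jd\ell_j^2,z)&=b_j\Big[(D_\varepsilon^2\log b_j)y_j^2+\big(d\ell_j(z)-y_jD_\varepsilon\log b_j\big)^2\Big]\\&=b_jy_j^2\big[D^2a_j/a_j-\Lambda+O(\varepsilon)\big]\le C\varepsilon\,b_jy_j^2.\end{aligned}$$

Now consider the background. Since $\beta=1$ wherever $\alpha\ne0$, we have $D\log h=\zeta$ and $D^2\log h=-\Lambda$. By (8),

$$\mathcal L(P_0,\zeta y)=h\,(D^2P-\Lambda P)(y,y)+O(\varepsilon)|y|^2\le C\varepsilon|y|^2.$$

Replacing $\zeta y$ by $z$ adds at most $C(|y||z_1|+|z_1|^2)$. Summing these estimates and using (11) and (12), we obtain, for $w\le1$,

$$\mathcal R_\varepsilon\le\big(C\varepsilon+C_\varepsilon\sqrt w\big)P_\varepsilon\qquad\text{on }\mathcal K.$$

Take $\varepsilon$ small, and then $w=w(\varepsilon)$ small. This gives $\mathcal R_\varepsilon\le P_\varepsilon$ on $\mathcal K$. On the rest of $X\times S$ nothing was changed, and $\mathcal R=0$ there.

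*Step 5: the metric.* The Klein metric dominates the Euclidean one, so $|v|\le CF(x,v)$ on $X$. Hence $|d_x\phi(v)|\le C\varepsilon F(x,v)$. In particular, $\xi\mapsto d_xu_\varepsilon$ has the same degree as $\xi\mapsto d_xu$.

By Lemma 2.2, $u_\varepsilon$ is an enveloping function of a metric $F_\varepsilon$ with $K\le-1/2$. By (2), $|F_\varepsilon/F-1|\le C\varepsilon$. The unit geodesic fields of $F_\varepsilon$ are $(1-t_\varepsilon^2)D_\varepsilon=(1-t^2)D+O(\varepsilon)$. This estimate includes first derivatives in $x$, so the sprays converge. □

### 4.2 The Approximation Theorem

We can now characterize the limits of Hadamard geometries.

**Theorem 4.1** *Let $F$ be a Finslerian metric on a closed ball $B\subset\mathbb R^n$, $n\ge2$, with strictly convex boundary. The following are equivalent.*

(i) *Every geodesic of $(B,F)$ is a shortest path in $B$.*

(ii) *There are $n$-dimensional Finslerian Hadamard manifolds $(M_i,F_i)$, each containing $B$ as a smoothly embedded convex subset, such that $F_i/F\to1$ uniformly on $TB\setminus\{0\}$.*

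(iii) *There are manifolds as in* (ii) *which are also backward complete, have flag curvature at most $-i$, and satisfy $G_{F_i}\to G_F$ uniformly on the unit tangent bundle of $B$.*

*Proof* Assume (i). For $\rho<1$ close to $1$, the ball $\rho B$ has strictly convex boundary. Each of its geodesic segments lies inside a longer shortest path, so $F$ is simple on $\rho B$. The pullbacks of $F$ by $x\mapsto\rho x$ converge smoothly to $F$ as $\rho\to1$. By a diagonal argument, we may assume that $F$ itself is simple.

Given $i$, apply Lemma 3.1 with $k^2\ge2i$, and then apply Proposition 4.1. Put $M_i=X$ and $F_i=F_\varepsilon/k$. This metric has $K\le-k^2/2\le-i$. It is complete in both directions, because it is bi-Lipschitz to a model metric. For small $\varepsilon$, the metric and its spray are within $1/i$ of those of $F$ over $B$, and $\partial B$ is strictly convex for $F_i$. Shortest $F_i$-paths within $B$ are then geodesics. By uniqueness of geodesics in $M_i$, the ball $B$ is convex. This proves (iii), which contains (ii).

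Assume (ii), and let $\gamma:[0,T]\to B$ be a unit speed $F$-geodesic. By strict convexity and continuity, we may suppose that it lies in the interior of $B$. Choose $s>0$ so that $\gamma|_{[0,s]}$ is the only shortest path between its ends.

Follow the geodesic of $M_i$ from $\gamma(0)$ through $\gamma(s)$ until it leaves $B$. These curves are shortest paths. So a subsequence converges to a shortest $F$-path that starts at $\gamma(0)$, passes through $\gamma(s)$, and ends on $\partial B$. The limit agrees with $\gamma$ on $[0,s]$, and it is a geodesic while it stays in the interior. Hence it contains all of $\gamma$, which proves (i). □

*Example 4.1* Condition (i) and strict convexity hold for every sufficiently small coordinate ball in any Finslerian manifold. They also hold for every closed cap of the round sphere that is smaller than a hemisphere.

*Remark 4.1* Since $B$ is convex in $M_i$, the distances $d_i$ of $M_i$ satisfy $d_i/d\to1$ uniformly on pairs of distinct points of $B$, where $d$ is the distance of $(B,F)$. Consider a closed condition on the distances among finitely many points. If it holds in all $n$-dimensional Finslerian Hadamard manifolds with $K\le-\kappa$, for one value of $\kappa$, then it holds in every ball satisfying the hypotheses of Theorem 4.1 and (i).

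## 5 The "Effort–Accuracy" Trade-off under Negative Flag Curvature

### 5.1 Transfer of Proximal Paths

Following [1], we regard $d(x_k,x_{k+1})$ as the effort of a step and measure accuracy by $f(x_k)$. A function on $B$ is extended to $M_i$ by $+\infty$.

**Corollary 5.1** *Let $(B,F)$ and $M_i$ be as in Theorem* 4.1(iii). *Let $f:B\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Fix $x_0\in B$ and $\lambda_k>0$, and let $\{x^i_k\}$ be generated by* (1) *in $M_i$. Along a subsequence of indices $i$, we have, for every $k$,*

$$x_k^i\to x_k,\qquad f(x^i_k)\to f(x_k),\qquad d_i(x^i_k,x^i_{k+1})\to d(x_k,x_{k+1}),$$

*where $\{x_k\}$ satisfies* (1) *in $(B,F)$. If $f$ is $C^2$ on $B$, with positive second derivative along all unit speed $F$-geodesics, then $f$ is convex on $M_i$ for large $i$.*

*Proof* A diagonal argument gives $x_k^i\to x_k$ for every $k$. The functions $d_i^2(x^i_k,\cdot)$ converge uniformly on $B$ to $d^2(x_k,\cdot)$, so the minimum values in (1) converge. By lower semicontinuity, $x_{k+1}$ is a minimizer of the limit problem. Subtracting the distance terms gives $f(x^i_{k+1})\to f(x_{k+1})$. The last assertion follows from the convergence of the sprays and the convexity of $B$. □

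Thus, over any finite horizon, a uniquely determined proximal path on a spherical cap is reproduced as closely as we wish under arbitrarily negative flag curvature, together with its efforts and accuracies.

### 5.2 The Difficulty of One Step

Let $f$ be the indicator function of a compact convex set $C$. For every $\lambda_k$, the step (1) then minimizes $d(x_k,\cdot)$ over $C$. On a Riemannian Hadamard manifold, this problem has exactly one local minimizer.

**Corollary 5.2** *Let $n\ge2$ and $\kappa,\delta>0$. There is an $n$-dimensional Finslerian Hadamard manifold $M$ with $K\le-\kappa$, containing the ball $B=\{|x|\le4\}\subset\mathbb R\times\mathbb R^{n-1}$, with the following property. For every non-empty compact convex subset $\Pi$ of the unit ball of $\mathbb R^{n-1}$, there is a compact convex subset $C_\Pi$ of $M$ that contains $\{2\}\times\Pi$ and lies in its Euclidean $\delta$-neighborhood. Moreover, with $x_0=(-2,0)$:*

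(i) *every minimizer $(y_1,y')$ of $d(x_0,\cdot)$ on $C_\Pi$ satisfies $|y'|\ge\max_{z\in\Pi}|z|-\delta$;*

(ii) *if $\Pi$ is the standard cube inscribed in the unit sphere, then $d(x_0,\cdot)$ has at least $2^{n-1}$ local minimizers on $C_\Pi$, and $d(x,\cdot)$ has more than one global minimizer on $C_\Pi$ for some $x\in M$.*

*Proof* Give $B$ the round metric in central projection. Its geodesics are straight segments, and its distance $d_S$ satisfies

$$\cos d_S(x,y)=\frac{1+\langle x,y\rangle}{\sqrt{1+|x|^2}\sqrt{1+|y|^2}}.$$

Take $M_i$ from Theorem 4.1(iii). Let $C_\Pi$ be the intersection of $B$ with all closed Euclidean balls of radius $\rho$ that contain $\{2\}\times\Pi$. As $\rho\to\infty$, this set tends to $\{2\}\times\Pi$ in the Hausdorff distance, uniformly in $\Pi$.

The Euclidean curvature of the $F_i$-geodesics in $B$ tends to zero uniformly. Once it is below $1/(\rho+7)$, the squared Euclidean distance to the center of each of these balls is convex along those geodesics, parametrized by Euclidean arc length. So, for fixed $\rho$ and large $i$, all the sets $C_\Pi$ are convex in $M_i$.

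For a unit vector $v\in\mathbb R^{n-1}$ and $|s|\le1$, put $x_s=(-2,sv)$. Then

$$\cos d_S\big(x_s,(2,y')\big)=\frac{-3+s\langle v,y'\rangle}{\sqrt{5+s^2}\sqrt{5+|y'|^2}}. \tag{13}$$

For $s=0$, the distance is a strictly decreasing function of $|y'|$. By uniform continuity, (i) holds for large $\rho$ and then large $i$.

Now let $\Pi$ be the cube, and let $v$ be one of its vertices. By (13), the minimizers of $d_S(x_s,\cdot)$ on $\{2\}\times\Pi$ correspond to all the vertices if $s=0$, to $v$ alone if $s>0$, and to $-v$ alone if $s<0$.

Fix small disjoint closed neighborhoods of the vertices. For large $\rho$ and $i$, each of them contains a local minimizer of $d_i(x_0,\cdot)$ on $C_\Pi$. For all $|s|\le1$, their union contains every global minimizer of $d_i(x_s,\cdot)$, and for $s=\pm1$ these minimizers lie near $(2,\pm v)$. If the global minimizer were unique for every $s$, it would depend continuously on $s$. It could then not pass from one neighborhood to another. □

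*Remark 5.1* By (i), one exact proximal step for a convex problem approximately maximizes the Euclidean norm over an arbitrary polytope. Norm maximization over polytopes given by inequalities is NP-hard when the dimension varies (see Bodlaender et al. [18]). We do not state a complexity theorem, because we have not fixed a computational description of $M$.

## 6 Conclusions

We have characterized the Finslerian balls with strictly convex boundary that are uniform limits of convex subsets of Hadamard manifolds (Theorem 4.1). The only condition is that geodesics be shortest paths. Neither the sign nor the size of an upper bound on the flag curvature imposes anything more on the limit.

For the "effort–accuracy" model, negative flag curvature does not make a proximal step a convex problem, or even a uniquely solvable one (Corollary 5.2). Guarantees of this kind need further hypotheses, such as the Berwald condition in [4, 6]. The Kurdyka-Lojasiewicz approach of [1] does not rely on such guarantees.

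Our construction leaves two questions open. The first is whether a reversible metric can always be approximated by exactly reversible ones. The second is which metrics on closed manifolds are uniform limits of metrics of negative flag curvature.
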